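# Exact Delay Compensation in Decentralized Learning: The Optimal Error Exponent on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay compensation tries to make an asynchronous network train as if its links had no delay. We determine how well this can be done. At time $t$, each agent must output its own $t$-th iterate of synchronous decentralized SGD, using only local computation and delayed messages. For every symmetric mixing matrix and every symmetric delay pattern with a link of delay at least three, the minimax error is $e^{-\Lambda t+o(t)}$, where $\Lambda$ is given by a matrix interpolation problem. A linear filter of gradient trajectories attains this exponent. No randomized method improves it, even with derivatives of all orders and unlimited message sizes. For convex losses, $\Lambda>0$ on every network, so any finite delay can be hidden without reducing the step size. For nonconvex losses there is a sharp threshold. Below it the error decays exponentially, and above it the worst-case error of every method grows exponentially. For two balanced clusters, we give explicit formulas for the exponent and the critical delay.

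**Index Terms.** Decentralized learning; delay compensation; asynchronous SGD; lower bounds; Nevanlinna–Pick interpolation

## I. Introduction

Training data and computing resources are often spread over distant sites. Links within a site are fast, while a message between sites may take as long as many gradient steps. An agent that waits for such messages loses time. An agent that proceeds without them runs a different algorithm from the synchronous one, and the synchronous guarantees no longer apply.

Wang et al. [1] study this situation by separating reliable from unreliable neighbors. Their method, PC-ASGD, combines two steps: one predicts stale weights by a Taylor expansion, and the other discards them. Its error bounds have a floor that grows with the delay. This raises a question about all such methods: *when can prediction remove the effect of delay, and how accurate is the best predictor on a given network?*

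We answer this question at the level of the exact exponential rate. The benchmark is the synchronous run itself, with the same step size and minibatches, advancing one step per unit of time.

**Related work.** DC-ASGD [2] introduced Taylor compensation to bring asynchronous training closer to sequential SGD. The analyses in [1]–[3], and the sharper results for delayed gradients in [4]–[6], control the loss, the gradient norm, or the disagreement between agents. They do not show that the undelayed iterates can be recovered.

Exchanging and refining whole trajectories is the idea of waveform relaxation [7]. For particular linear equations, its convolution kernels and transmission conditions have been optimized in the frequency domain [8], [9]. These are the closest predecessors of our algorithm. Parallel-in-time methods have recently been applied to optimization [10], [11], and [12] relates the convergence of parallel Newton methods to Lyapunov exponents. These works analyze specific solvers. We know of no earlier minimax exponent for nonlinear training on a general delayed network.

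Several of our tools are borrowed. The duality argument follows Sarason [13] and its extension to constrained interpolation [14]. Delay patterns satisfying the triangle inequality are known to give convex control problems [15]. Turning a failed small-gain condition into a bad time-varying system is a technique of robust control [16], a subject that has also been used to prove optimality of first-order methods [17]. Our scalar dual certificates are the exponential weights of Davies [18]. Hard chains split among agents appear in [19], [20], and hiding such chains by random rotations is standard [21], [22].

**Table I. Guarantees under delay**

| Method | Architecture | Quantity controlled | Matching lower bound |
|---|---|---|---|
| DC-ASGD [2] | Server | Loss, gradient norm | None given |
| AD-PSGD [3] | Network | Gradient norm | None given |
| PC-ASGD [1] | Network | Loss, gradient norm, consensus | None given |
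| DREAM [6] | Server | Loss | Span methods [4], up to logarithms |
| This paper | Network | Distance to the synchronous iterate | All predictors, exact exponent |

**Contributions.** (i) We construct a predictor, Trajectory Filtering Asynchronous SGD (TF-ASGD), and prove that its error exponent is optimal for each network and delay pattern (Theorem 1). The lower bound already holds for fixed losses without sampling noise. (ii) We bound the exponent explicitly on every network and evaluate it for two balanced clusters (Theorem 2). (iii) We show that delay can always be hidden for convex losses, and we locate the threshold for nonconvex losses (Theorem 3). For convex losses, logarithmic work per unit of time suffices (Proposition 1).

## II. Formulation and Preliminaries

There are $N\ge2$ agents. Agent $i$ holds weights $x^i\in\mathbb R^d$ and uses the minibatch loss $f^i_t$ at step $t$. Write $\mathbf x=(x^1,\dots,x^N)$ and $F_t(\mathbf x)=\sum_i f^i_t(x^i)$. Synchronous decentralized SGD is

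$$\mathbf x_{t+1}=W\mathbf x_t-\eta\nabla F_t(\mathbf x_t),\qquad \mathbf x_0=0. \tag{1}$$

An $N\times N$ matrix acts on the agent index. Norms are Euclidean for vectors and spectral for matrices. We fix the realization of the minibatches, so no sampling assumption is needed.

**Definition 1 (Delays).** Time is measured in ticks $k=0,1,\dots$. A message sent by agent $j$ at tick $k$ reaches agent $i$ at tick $k+\tau_{ij}$. The integer $\tau_{ij}=\tau_{ji}\ge0$ is the travel time along the fastest route. Thus $\tau_{ii}=0$ and $\tau_{il}\le\tau_{ij}+\tau_{jl}$. Put $D=\max_{ij}\tau_{ij}$.

The reliable neighbors of [1] correspond to $\tau_{ij}\le1$. If all neighbors are reliable, (1) can be executed at one step per tick.

**Assumption 1.** $W=[w_{ij}]$ is symmetric, nonnegative and stochastic, and its graph is connected. Its smallest eigenvalue is $\omega$.

**Assumption 2.** The losses are differentiable. For some $\mu\le0<L$, both $f^i_t-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f^i_t$ are convex. The step size $\eta>0$ satisfies $\eta(L+\mu)\le1+\omega$. The scale is fixed by $\eta\|\nabla F_t(0)\|\le1$.

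The case $\mu=0$ is the convex case, and $\mu<0$ allows negative curvature. Assumptions 1 and 2 hold throughout. The next assumption is needed only for lower bounds.

**Assumption 3.** Some pair has $w_{ij}>0$ and $\tau_{ij}\ge3$.

**Definition 2 (Predictor).** A predictor for horizon $T$ is a randomized distributed procedure that knows $W$, the delays, and $\eta,\mu,L$.

- Agent $i$ may query any $f^i_t$ at any point. It receives the value and all derivatives that exist there.
- Queries may be adaptive within a tick. Their total number may depend arbitrarily on $T$, but is bounded independently of $d$ and the losses.
- Messages have arbitrary content and size, and obey Definition 1.
- At tick $T$, agent $i$ outputs $\hat x^i_T$.

The minimax error is

$$\mathcal E(T)=\inf_{\text{predictors}}\ \sup_{d,\ \text{losses}}\ \mathbb E\|\hat{\mathbf x}_T-\mathbf x_T\|.$$

This class contains PC-ASGD with any rule for choosing between its two steps. It also contains methods that transmit exact Hessians.

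Set

$$c=\frac{\eta(L+\mu)}2,\qquad r=\frac{\eta(L-\mu)}2,\qquad A=W-cI.$$

Then (1) becomes

$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf u_t,\qquad \mathbf u_t=c\mathbf x_t-\eta\nabla F_t(\mathbf x_t). \tag{2}$$

The map $\mathbf x_t\mapsto\mathbf u_t$ acts separately at each agent and is $r$-Lipschitz. The step-size condition gives $\|A\|=1-c$, so $\|A\|+r=1-\eta\mu\ge1$.

## III. TF-ASGD

### A. Algorithm Design

In (2), the trajectory $\mathbf x$ is obtained from $\mathbf u$ by the linear filter $(z-A)^{-1}$. An agent cannot apply this filter to current estimates of $\mathbf u$, because some have not arrived. We therefore distribute the filter over estimates of different ages. The following norm measures the cost of doing so.

**Definition 3 (Delay norm).** An $N\times N$ matrix polynomial $M(\zeta)$ is *admissible* if $\zeta^{\tau_{ij}}$ divides $M_{ij}(\zeta)$ for all $i,j$. For $0<q<1$ and $G\in\mathbb C^{N\times N}$, let

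$$\|G\|_q=\inf\Big\{\max_{|\zeta|=1}\|M(\zeta)\|:\ M\text{ admissible},\ M(q)=G\Big\}.$$

Define

$$\rho(q)=\max\big\{|z|:\ z\notin\operatorname{spec}A,\ \|(z-A)^{-1}\|_q\ge1/r\big\}. \tag{3}$$

Computing $\|G\|_q$ is a convex problem. The maximum principle and the choice $M=(\zeta/q)^DG$ give $\|G\|\le\|G\|_q\le q^{-D}\|G\|$. Hence the maximum in (3) exists, and $\rho(q)\ge1-\eta\mu$. The number $\rho(q)$ is the pseudospectral radius of $A$ in the delay norm.

**Lemma 1 (Filter).** Let $R>\rho(q)$. There are $\gamma<1$ and continuous matrix functions $M_0,\dots,M_S$ on $|z|=R$, with real Fourier coefficients $M_s(z)\sim\sum_{t\in\mathbb Z}M_{s,t}z^{-t}$, such that:

1. $(M_s)_{ij}=0$ whenever $s<\tau_{ij}$;
2. $\sum_sM_s(z)=(z-A)^{-1}$;
3. $r\|\sum_sM_s(z)(\zeta/q)^s\|\le\gamma$ for $|z|=R$ and $|\zeta|=1$.

Choose an integer $J\ge1$ with $\gamma q^{-1/J}<1$. Each tick consists of $J$ local passes.

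**Algorithm 1: TF-ASGD**

*Input:* the horizon $T$, the filter of Lemma 1, and $J$.

1. Set $\hat u^{i,n}_t=0$ for $n<0$.
2. For $n=0,1,\dots$, each agent $i$ does the following during tick $\lfloor n/J\rfloor$.
   - *Filtering step.* For $0\le t\le T$, compute
$$\hat x^{i,n}_t=\sum_j\sum_{s\ge\tau_{ij}}\sum_{t'=0}^{T-1}(M_{s,t-t'})_{ij}\,\hat u^{j,n-1-Js}_{t'}.$$
   - *Gradient step.* For $0\le t<T$, compute and send $\hat u^{i,n}_t=c\hat x^{i,n}_t-\eta\nabla f^i_t(\hat x^{i,n}_t)$.
3. At tick $t$, agent $i$ outputs $\hat x^{i,Jt}_t$.

Each term from agent $j$ was computed at least $\tau_{ij}$ ticks earlier, so it has arrived. The tap $M_0$ ignores all delayed agents, much like the clipping step of [1]. The remaining taps predict the missing contribution. The filter does not depend on the losses or the dimension.

## IV. Convergence Analysis

The lower bound rests on a dual description of the delay norm. A *frame* is a family of $p\times p$ Laurent polynomials $U_{ij}(\zeta)$, for some $p$, with three properties:

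- $U_{ij}U_{jl}=U_{il}$;
- $U_{ij}(\zeta)$ is unitary for $|\zeta|=1$;
- the exponents of $\zeta$ in $U_{ij}$ lie in $[-\tau_{ij},\tau_{ij}]$.

Write $G^U$ for the block matrix $[G_{ij}U_{ij}(q)]$. It is the conjugate of $G\otimes I_p$ by $\operatorname{diag}(U_{i1}(q))$. In particular, $((z-A)^{-1})^U=(z-A^U)^{-1}$.

**Lemma 2 (Duality).** $\|G\|_q=\max_U\|G^U\|$, where $U$ ranges over frames. Moreover, $\|G\|_q$ is unchanged if Definition 3 allows all functions analytic near the closed unit disc with the same divisibility property.

A frame describes which directions each agent can have learned by each tick. We use it to turn every obstruction to linear filtering into losses that are hard for all predictors. All proofs are in the Appendix.

**Theorem 1 (Optimal exponent).** Define

$$\Lambda=\sup_{\lambda>0}\big[\lambda-\ln\rho(e^{-\lambda})\big]. \tag{4}$$

(a) For every $q\in(0,1)$ and $R>\rho(q)$, Algorithm 1 satisfies

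$$\|\hat{\mathbf x}^{Jk}_t-\mathbf x_t\|\le Cq^kR^t\qquad(k\ge0,\ 0\le t\le T).$$

The constant $C$ does not depend on $T$, $d$ or the losses.

(b) Under Assumption 3, $\Lambda$ is finite and

$$\lim_{T\to\infty}\frac1T\ln\mathcal E(T)=-\Lambda.$$

The same limit holds if the losses are restricted to be $C^\infty$ and independent of $t$.

*Remark 1.* Algorithm 1 uses only gradients and linear combinations, while the lower bound allows all derivatives. Thus Hessian estimates, higher Taylor terms and adaptive switching cannot improve the worst-case exponent.

We next evaluate $\rho$. Put $\beta=(1-\omega)/2$ and

$$\bar\rho(\theta)=1-\beta-c+\sqrt{r^2+\beta^2+2r\beta\cosh\theta}. \tag{5}$$

Call the network a *balanced two-cluster network* if its agents split into two equal groups, all delays between the groups equal $D$, and the $\pm1$ indicator of the groups is an eigenvector of $W$ for $\omega$. The eigenvector condition holds, for example, when $W=\omega I+(1-\omega)\mathbf 1\mathbf 1^\top/N$.

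**Theorem 2 (Explicit formulas).** For every network and every $\lambda>0$:

(a) $\rho(e^{-\lambda})\le\bar\rho(\lambda D)$, with equality for balanced two-cluster networks.

(b) $\rho(e^{-\lambda})\le r+\big\|\,[\,|A_{ij}|\cosh(\lambda\tau_{ij})\,]_{ij}\big\|$.

Part (b) involves only the links used by $W$, and it weights each delay by the strength of its link.

**Theorem 3 (When delay can be hidden).**

(a) If $\mu=0$, then $\Lambda>0$ on every network. For balanced two-cluster networks with $W,\eta,L$ fixed,

$$\Lambda\sim\frac1{D^2}\Big(\frac1{\eta L}+\frac1{1-\omega}\Big)\qquad(D\to\infty).$$

(b) Let $\mu<0$, let Assumption 3 hold, and set $v_*=\inf_{\lambda>0}\lambda^{-1}\ln\rho(e^{-\lambda})$. If $v_*<1$, then $\mathcal E(T)$ decays exponentially. If $v_*>1$, then $\mathcal E(T)$ grows exponentially.

(c) For balanced two-cluster networks with $\mu<0$, we have $v_*=D/\tau_c$, where

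$$\tau_c=\sup_{\theta>0}\frac{\theta}{\ln\bar\rho(\theta)}.$$

If $\eta L\le1+\omega$ and $\mu\uparrow0$ with the other parameters fixed, then

$$\tau_c^2\sim\frac1{\eta|\mu|}\Big(\frac1{\eta L}+\frac1{1-\omega}\Big).$$

*Remark 2.* When $\Lambda>0$, any bound on a Lipschitz function of the synchronous iterate transfers to TF-ASGD with an exponentially small additive term. In particular, delay adds no floor to the consensus error. The consensus bound in [1, Lemma 1] grows linearly with the delay.

## V. Practical Variant and Example

### A. Practical Variant

Algorithm 1 processes the whole horizon in every pass. For a prescribed accuracy, short blocks suffice.

**Proposition 1.** Let $\mu=0$, $T\ge2$ and $0<\varepsilon<1$. There is $H=O(\log(T/\varepsilon))$ for which a blockwise version of Algorithm 1 has error at most $\varepsilon$ at every tick $t\in[H,T]$. In each tick, each agent evaluates $O(H)$ gradients and originates $O(H)$ vectors. The constants depend only on $W$, the delays and $\eta L$.

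### B. A Two-Cluster Example

Take $W=\mathbf 1\mathbf 1^\top/N$, two equal clusters at delay $D\ge3$, convex losses, and $\eta=1/L$. Then $r=c=\beta=1/2$, and (5) reduces to $\bar\rho(\theta)=\cosh(\theta/2)$. Hence

$$\Lambda=\tfrac12\big[(1+v)\ln(1+v)+(1-v)\ln(1-v)\big],\qquad v=2/D.$$

For $D=20$, the delay used in most experiments of [1], this gives $\Lambda\approx0.00501$. Asymptotically, the optimal error falls tenfold about every 460 steps, and no predictor has a better worst-case rate.

## VI. Conclusion

The best possible delay compensation for decentralized SGD is governed by the interpolation problem (3). Linear filtering attains the optimal exponent on every network. Convex training can follow its synchronous trajectory under any finite delay, whereas nonconvex training has a sharp threshold.

These are worst-case results in unrestricted dimension. The algorithm needs known delay bounds, access to future local minibatches, and more computation and bandwidth than SGD. We have not tested it experimentally. The optimal exponent in fixed dimension, and the subexponential behavior at the threshold, remain open.

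## Appendix A. Additional Analysis

**Proof of Lemma 1.** Write $G(z)=(z-A)^{-1}$. For each $z_0$ with $|z_0|=R$, (3) gives an admissible $M^{z_0}$ with $M^{z_0}(q)=G(z_0)$ and supremum norm below $1/r$. For $z$ near $z_0$, the polynomial

$$M^{z_0}(\zeta)+(\zeta/q)^D\big(G(z)-G(z_0)\big)$$

is admissible, equals $G(z)$ at $q$, and still has norm below $1/r$. Combine finitely many of these by a partition of unity in $z$, and expand the result as $\sum_sM_s(z)(\zeta/q)^s$. Properties 1–3 follow from convexity and compactness. Averaging $M_s(z)$ with $\overline{M_s(\bar z)}$ preserves them and makes the Fourier coefficients real. ∎

**Proof of Lemma 2.** Let $U$ be a frame. Let $M$ be analytic near the closed disc, with the divisibility property and $M(q)=G$. The matrix $[M_{ij}(\zeta)U_{ij}(\zeta)]$ is analytic in the disc. On the circle it is unitarily equivalent to $M(\zeta)\otimes I$. The maximum principle gives $\|G^U\|\le\max_{|\zeta|=1}\|M(\zeta)\|$. Both claims therefore follow once we find a frame with $\|G^U\|\ge\|G\|_q$. We may assume $G\ne0$.

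*Step 1: represent a dual functional.* Choose a linear functional $\phi$ with $\phi(G)=\|G\|_q$ and $|\phi(\cdot)|\le\|\cdot\|_q$. The functional $M\mapsto\phi(M(q))$ has norm at most one on admissible polynomials. By the Hahn–Banach and Riesz theorems, it equals $\int\operatorname{tr}(M\Phi)\,d\nu$. Here $\nu$ is a probability measure on the circle, and $\Phi$ has trace norm at most one almost everywhere.

By polar decomposition, $\Phi=ab^*$, where $a$ and $b$ have Frobenius norm at most one. Regard their rows $a_j,b_i$ as elements of $\mathcal K=L^2(\nu;\mathbb C^N)$. Then

$$\phi(M(q))=\sum_{ij}\langle M_{ij}a_j,b_i\rangle,\qquad \sum_j\|a_j\|^2\le1,\quad\sum_i\|b_i\|^2\le1. \tag{6}$$

*Step 2: construct the frame.* Let $Z$ be multiplication by $\zeta$ on $\mathcal K$, and put

$$\mathcal K_i=\overline{\operatorname{span}}\{Z^sa_j:\ 1\le j\le N,\ s\ge\tau_{ij}\}.$$

Then $Z\mathcal K_i\subset\mathcal K_i$, and the triangle inequality gives $Z^{\tau_{ij}}\mathcal K_j\subset\mathcal K_i$. Consequently, neither $\mathcal K_\infty=\bigcap_sZ^s\mathcal K_i$ nor the closure of $\bigcup_{s\in\mathbb Z}Z^s\mathcal K_i$ depends on $i$.

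The space $E_i=\mathcal K_i\ominus Z\mathcal K_i$ has dimension at most $N$. The Wold decomposition gives

$$\mathcal K_i=\mathcal K_\infty\oplus\bigoplus_{s\ge0}Z^sE_i.$$

It follows that $\mathcal K'=\bigoplus_{s\in\mathbb Z}Z^sE_i$ does not depend on $i$ either.

Choose an orthonormal basis of each $E_i$. Let $\Gamma_i$ be the projection onto $\mathcal K'$, followed by the unitary map $Z^se\mapsto\zeta^se$ onto the vector-valued Lebesgue $L^2$ space of the circle. Then $\Gamma_i\mathcal K_i$ is the Hardy space $H^2$.

The unitary operator $\Gamma_i\Gamma_j^*$ commutes with multiplication by $\zeta$. It is therefore multiplication by an almost everywhere unitary matrix $U_{ij}(\zeta)$. In particular, all $E_i$ have the same dimension. We have $\Gamma_i=U_{ij}\Gamma_j$ and $U_{ij}U_{jl}=U_{il}$. Since $\zeta^{\tau_{ij}}U_{ij}H^2\subset H^2$, the function $U_{ij}$ has no exponent below $-\tau_{ij}$. Since $U_{ij}=U_{ji}^*$ on the circle, it has none above $\tau_{ij}$. Thus $U$ is a frame.

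*Step 3: bound its gain.* Apply (6) to polynomials with a single nonzero entry $(\zeta-q)\zeta^s$, where $s\ge\tau_{ij}$. This gives $b_i\perp(Z-q)\mathcal K_i$. Also $(Z-q)\mathcal K_\infty=\mathcal K_\infty$, because $Z$ is unitary on that space.

Hence $\langle\cdot,b_i\rangle$ induces a functional on $H^2$ that vanishes on $(\zeta-q)H^2$. Evaluation at $q$ has norm $(1-q^2)^{-1/2}$ on $H^2$. So there is a vector $b_i'$ such that

$$\langle h,b_i\rangle=\langle(\Gamma_ih)(q),b_i'\rangle\quad(h\in\mathcal K_i),\qquad\|b_i'\|\le\sqrt{1-q^2}\,\|b_i\|.$$

Likewise, $a_j'=(\Gamma_ja_j)(q)$ has norm at most $\|a_j\|/\sqrt{1-q^2}$.

Take any admissible $M$ with $M(q)=G$. Then $M_{ij}a_j\in\mathcal K_i$ and $\Gamma_i(M_{ij}a_j)=M_{ij}U_{ij}\Gamma_ja_j$. Equation (6) becomes

$$\|G\|_q=\sum_{ij}\langle G_{ij}U_{ij}(q)a_j',b_i'\rangle\le\|G^U\|.\qquad∎$$

## Appendix B. Additional Proof

### A. The upper bound

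**Proof of Theorem 1(a).** Give trajectories the norm $\|\mathbf y\|_R^2=\sum_tR^{-2t}\|\mathbf y_t\|^2$. From (2),

$$\|\mathbf x_{t+1}\|\le(1-\eta\mu)\|\mathbf x_t\|+1,\qquad\|\mathbf u_t\|\le r\|\mathbf x_t\|+1.$$

Since $R>1-\eta\mu\ge1$, the norm $\|\mathbf u\|_R$ is bounded independently of $T$, $d$ and the losses.

By property 2 of Lemma 1, $\sum_sM_{s,t}$ equals $A^{t-1}$ for $t\ge1$ and zero otherwise. Thus the true trajectories satisfy the filtering equation. Put $\mathbf e^n=\hat{\mathbf x}^n-\mathbf x$ and $\mathbf v^n=\hat{\mathbf u}^n-\mathbf u$, extending $\mathbf v^n$ by zero outside $0\le t<T$. On $0\le t\le T$,

$$\mathbf e^n=\sum_sM_s*\mathbf v^{n-1-Js}\qquad(n\ge0).$$

Here $\|\mathbf v^n\|_R\le r\|\mathbf e^n\|_R$ for $n\ge0$, and $\mathbf v^n=-\mathbf u$ for $-1-JS\le n<0$.

Multiply the $n$-th term of both sequences by $q^{-n/J}$. The resulting convolution in $(t,n)$ has symbol

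$$q^{-1/J}\xi\sum_sM_s(z)(\xi^J/q)^s,\qquad|z|=R,\ |\xi|=1.$$

By property 3, its norm is at most $\gamma'/r$, where $\gamma'=\gamma q^{-1/J}<1$. For any $n_1$, let $\Sigma^2=\sum_{n=0}^{n_1}q^{-2n/J}\|\mathbf e^n\|_R^2$. Parseval's identity gives

$$\Sigma\le\gamma'\Sigma+\frac{\gamma'}r\sqrt{1+JS}\,\|\mathbf u\|_R.$$

So $\Sigma\le C$ for all $n_1$. Keeping the single term with $n=Jk$ and step $t$ proves the claim. ∎

### B. The lower bound

We first build linear systems that move a signal into directions the agents learn late. We then realize these systems by fixed smooth losses.

A *layered space* is a finite-dimensional real Euclidean space $\mathcal H$ with increasing chains of subspaces $V_i(s)$, $s\in\mathbb Z$, such that

$$V_j(s)\subset V_i(s+\tau_{ij}). \tag{7}$$

*Layer $s$ of agent $i$* is $V_i(s)\ominus V_i(s-1)$.

A *gadget* consists of a layered space and the following data:

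- symmetric maps $P^i_t$, $0\le t<\ell$, of norm at most one, each preserving all $V_i(s)$;
- an input agent, with a unit vector $e$ in its layer $0$;
- an output agent $o$, with a unit vector $e'$ in its layer $s$.

Start with $e$ at the input agent and zero elsewhere, and run

$$\xi^i_{t+1}=\sum_jA_{ij}\xi^j_t+rP^i_t\xi^i_t. \tag{8}$$

The gadget has *duration* $n=\ell+1$, *advance* $s$, and *gain* $g=r|\langle\xi^o_\ell,e'\rangle|$. A *loop* is a gadget with $g>0$ whose input and output agents are both agent 1.

Induction gives $\xi^i_t\in V_i(Dt)$ and $\|\xi_t\|\le(1-\eta\mu)^t$. So every loop satisfies

$$s/n\le D,\qquad(\ln g)/n\le\ln(1-\eta\mu). \tag{9}$$

Between any two agents there is a gadget of advance zero and positive gain. Take $\mathcal H=\mathbb R$, let every chain jump from $0$ to $\mathbb R$ at $s=0$, set $P^i_t=0$, and let $\ell$ be the graph distance between the agents. The relevant entry of $A^\ell$ is positive, because only shortest paths contribute. From agent 1 to itself this gives the *trivial loop*, with duration $1$ and gain $r$.

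**Lemma 3 (Composition).** If the output agent of one gadget is the input agent of another, they combine into a gadget in which durations add, advances add, and gains multiply.

*Proof.* Use $\mathcal H_1\oplus\mathcal H_2$ with chains $V^{(1)}_i(s)\oplus V^{(2)}_i(s-s_1)$. Run the first gadget, extending its maps by zero.

Then take one step with $P=e_2{e_1'}^\top+e_1'e_2^\top$ at the common agent and $P=0$ elsewhere. Both vectors lie in layer $s_1$ of that agent, so its chain is preserved. After this step, the $\mathcal H_2$-component of the state is $\pm g_1e_2$ at that agent and zero elsewhere.

Finally, run the second gadget, again extending its maps by zero. ∎

**Lemma 4 (Loops from frames).** For every $\lambda>0$,

$$\sup_{\text{loops}}\frac{\ln g+\lambda s}{n}\ge\ln\rho(e^{-\lambda}).$$

*Proof.* Let $q=e^{-\lambda}$, and let $z$ attain (3). By Lemma 2, there is a frame $U$ for which $z-A^U$ has a singular value $r'\le r$. Choose unit vectors $x,y$ with

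$$(z-A^U)x=r'y,\qquad(z-A^U)^*y=r'x.$$

We first balance these vectors agent by agent. The family $U'_{ij}=U_{ji}^\top$ is a frame, and $A^{U'}=(A^U)^\top$ because $A$ is symmetric. Conjugating the second equation gives $(z-A^{U'})\bar y=r'\bar x$. Replace $U$ by $U\oplus U'$, whose size we call $p$. Put $X_i=(x_i,\bar y_i)$ and $Y_i=(y_i,\bar x_i)$. Then

$$(z-A^U)X=r'Y,\qquad\|X_i\|=\|Y_i\|\ \text{ for every }i.$$

Regard $\mathbb C^p$ as a real Euclidean space. Two vectors of equal length are related by a symmetric orthogonal map. So there are real-linear symmetric contractions $Q^i_t$ with

$$Q^i_t(z^tX_i)=(r'/r)\,z^tY_i.$$

Now consider the $\mathbb C^p$-valued Laurent polynomials, with the real inner product of their coefficients. Define layer $s$ of agent $i$ as

$$\{U_{1i}(\zeta)\zeta^{-s}b:\ b\in\mathbb C^p\},$$

and let $V_i(s)$ be the sum of its layers up to $s$. The layers of one agent are orthogonal, and the exponent bounds on $U_{ij}$ give (7).

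Fix $\ell$. Let $P^i_t$ act by $b\mapsto Q^i_tb$ on each layer with $|s|\le D\ell$, and by zero on the other layers. Let $\mathcal H$ be the span of these finitely many layers over all agents, and intersect each chain with $\mathcal H$.

Run (8) from $\xi^i_0=U_{1i}X_i$, and put $\Xi^i_t=U_{i1}\xi^i_t$. The exponents of $\Xi^i_t$ lie in $[-Dt,Dt]$. Since $q$ is real, evaluation at $q$ commutes with the maps $Q^i_t$. Therefore

$$\Xi_{t+1}(q)=A^U\Xi_t(q)+rQ_t\Xi_t(q),$$

and induction gives $\Xi_\ell(q)=z^\ell X$.

In this evaluation, layer $s$ has weight $q^{-s}$. Split the initial state into its $N$ agent components, and the final state into its agent and layer components. By the triangle inequality, some unit input at one agent produces a component of norm at least

$$\frac{q^s\rho(q)^\ell}{N^2(2D\ell+1)}$$

in some layer $s$ of some agent. This defines a gadget. Connect both of its ends to agent 1 by Lemma 3. The resulting loop has $n=\ell+O(1)$ and $\ln g+\lambda s\ge\ell\ln\rho(q)-O(\ln\ell)$. Let $\ell\to\infty$. ∎

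**Lemma 5 (Hard losses).** Let $0<\epsilon<1$ and $r_\epsilon=(1-\epsilon)r$, and suppose $m:=1-c+r_\epsilon\ne1$. Consider the trivial loop followed by another loop, with total duration $T+1$ and advance $s>T$. Let $g_\epsilon$ be its gain when $r$ is replaced by $r_\epsilon$.

Then every predictor has expected error at least $c_\epsilon g_\epsilon$ on some $C^\infty$ losses that satisfy Assumption 2 and do not depend on $t$. The constant $c_\epsilon>0$ does not depend on $T$ or on the loop.

*Proof.* We may assume $g_\epsilon>0$. Let $e$ be the input vector of the trivial loop. It lies in every $V_i(0)$. Starting all agents at $e$ leaves the gain unchanged, since the junction step reads only agent 1.

*Step 1: the losses.* Let $O:\mathcal H\to\mathbb R^{d}$ be a uniformly random linear isometry. Since $P^i_t$ is symmetric and preserves the chain, it has an orthonormal eigenbasis in which each vector $u$ lies either in $V_i(k)$ or in $V_i(k)^\perp$, for every $k$. Denote the eigenvalues by $\nu_u\in[-1,1]$.

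For $\delta>0$, choose a smooth even function $\Psi$ that vanishes on $[-\delta,\delta]$, has $0\le\Psi''\le1$, and has $\Psi''=1$ outside $[-2\delta,2\delta]$. Put

$$h^i_t(y)=\sum_u\nu_u\Psi(\langle Ou,y\rangle).$$

Then $|h^i_t(y)|\le\|y\|^2/2$, $\|\nabla h^i_t(y)\|\le\|y\|$, and $\|\nabla^2h^i_t\|\le1$.

We add a coordinate $a$ that serves as a clock. Take a smooth radial cutoff $0\le\chi\le1$ on $\mathbb R^{1+d}$, equal to one for $\|w\|\le2\sqrt N$ and zero for $\|w\|\ge B$, with

$$\|\nabla\chi(w)\|\le\frac{\epsilon}{4\|w\|},\qquad\|\nabla^2\chi(w)\|\le\frac{\epsilon}{\|w\|^2}.$$

A slowly varying function of $\ln\|w\|$ has these properties, with $B$ depending only on $\epsilon$ and $N$.

Fix $K>B(m+1)/|m-1|$. The functions $\chi_t(a,y)=\chi(m^{-t}(a,y)-(K,0))$ have disjoint supports. Define

$$h^i(a,y)=r_\epsilon\Big(\frac{a^2}2+\sum_{t<T}\chi_t(a,y)h^i_t(y)\Big),\qquad\eta f^i=\frac c2\|\cdot\|^2-h^i.$$

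In the Hessian of $\chi_th^i_t$, the terms containing derivatives of $\chi_t$ have total norm at most $2(\epsilon/4)+\epsilon/2=\epsilon$. Thus $\|\nabla^2h^i\|\le r_\epsilon(1+\epsilon)\le r$. The curvature of $f^i$ therefore lies in $[\mu,L]$.

*Step 2: the synchronous run.* Start all agents at $(K,Oe)$. By induction, agent $i$ is at $(Km^t,O\tilde\xi^i_t)$ at step $t$, where $\|\tilde\xi_t\|\le\sqrt Nm^t$. Indeed, $\chi_t=1$ near this point. So the clock is multiplied by $1-c+r_\epsilon=m$, and the remaining coordinates follow (8) with $rP^i_t\xi$ replaced by $r_\epsilon\sum_u\nu_u\Psi'(\langle u,\xi\rangle)u$.

This recursion does not depend on $O$ or $d$. Since $|\Psi'(b)-b|\le2\delta$ for all $b$, it converges to the linear one as $\delta\to0$. Choose $\delta$ so that $|\langle\tilde\xi^1_T,e'\rangle|\ge g_\epsilon/(2r)$. Because $s>T$, the component of $\tilde\xi^1_T$ orthogonal to $V_1(T)$ has at least this norm.

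At the initial point, $\eta\|\nabla F\|\le\Delta:=(|c|+r)\sqrt{N(K^2+1)}$. The losses $x\mapsto\Delta^{-2}f^i((K,Oe)+\Delta x)$ satisfy Assumption 2 with initial point zero. This change of variables divides all errors by $\Delta$. We continue in the original coordinates.

*Step 3: what the agents can learn.* Fix the predictor's random seed. Consider a modified run in which agent $i$'s queries at tick $k$ are answered after deleting all terms with $u\perp V_i(k)$ from its loss.

In this run, everything agent $i$ has seen by tick $k$ is a function of $O|_{V_i(k)}$. This follows by induction over the events of the run. It holds for oracle answers by construction. A message from agent $j$ depends only on $O|_{V_j(k-\tau_{ij})}$, and (7) applies.

Outside the supports of the $\chi_t$, the modified and true answers agree. Inside them, $\|y\|\le B':=B\max(1,m^T)$. There the two losses agree in a neighborhood of the query, provided $|\langle Ou,y\rangle|<\delta$ for every deleted $u$.

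Given $O|_{V_i(k)}$, each such $Ou$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim\mathcal H$. By Chebyshev's inequality, one query and one deleted vector violate the condition with probability at most

$$\frac{B'^2}{\delta^2(d-\dim\mathcal H)}.$$

The number of such pairs is bounded independently of $d$. For large $d$, the two runs therefore coincide with probability at least $3/4$.

*Step 4: the error.* Negating $O$ on $V_1(T)^\perp$ preserves its distribution and agent 1's output in the modified run. It moves the target $x^1_T$ by at least $g_\epsilon/r$. So the modified run has error at least $g_\epsilon/(2r)$ with probability at least $1/2$.

The true run then has this error with probability at least $1/4$. Average over the seed, fix a suitable $O$, and rescale. This proves the lemma with $c_\epsilon=1/(8r\Delta)$. ∎

**Proof of Theorem 1(b).** Part (a) with $k=t=T$ gives $\limsup T^{-1}\ln\mathcal E(T)\le-\Lambda$. For the converse, define the convex function

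$$\Lambda(v)=\sup_{\lambda>0}\big[\lambda v-\ln\rho(e^{-\lambda})\big].$$

Take the pair $i,j$ of Assumption 3. The Schwarz lemma gives $\|G\|_q\ge q^{-3}|G_{ij}|$. Also $((z-A)^{-1})_{ij}=w_{ij}z^{-2}+O(|z|^{-3})$ as $z\to\infty$. Hence $\rho(q)\ge(rw_{ij}/2)^{1/2}q^{-3/2}$ for small $q$. Together with $\rho\ge1$, this makes $\Lambda(v)$ finite for $v\le3/2$. In particular, it is continuous at $v=1$.

Let $\mathcal S$ be the closed convex hull of all points $(v,\alpha)$ such that $v\le s/n$ and $\alpha\le(\ln g)/n$ for some loop. We claim that $(v_0,-\Lambda(v_0))\in\mathcal S$ for $1<v_0<3/2$.

Suppose not. Then a linear functional strictly separates this point from $\mathcal S$. Its coefficients are nonnegative, because $\mathcal S$ is closed under decreasing either coordinate. By (9), we can increase both coefficients slightly and retain strict separation. After normalization, some $\lambda>0$ satisfies

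$$\sup_{\mathcal S}(\lambda v+\alpha)<\lambda v_0-\Lambda(v_0)\le\ln\rho(e^{-\lambda}).$$

This contradicts Lemma 4 and proves the claim.

Fix $\sigma>0$ and take $v_0$ close to $1$. By the claim, there are finitely many loops and convex weights $\theta_j$ with

$$\sum_j\theta_j\frac{s_j}{n_j}>1,\qquad\sum_j\theta_j\frac{\ln g_j}{n_j}>-\Lambda-\sigma.$$

The gains are continuous in $r$. Choose $\epsilon$ so that $m\ne1$ and the second inequality persists with $r_\epsilon$ in place of $r$. Lemma 3 holds unchanged for $r_\epsilon$.

Compose one trivial loop, then $\lfloor\theta_jT/n_j\rfloor$ copies of each loop $j$, and then $O(1)$ further trivial loops to reach duration $T+1$. For large $T$, the advance exceeds $T$, and $\ln g_\epsilon\ge-(\Lambda+\sigma)T-O(1)$. Lemma 5 gives

$$\liminf_{T\to\infty}T^{-1}\ln\mathcal E(T)\ge-\Lambda-\sigma,$$

using only fixed $C^\infty$ losses. Let $\sigma\to0$. ∎

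### C. Explicit formulas

**Proof of Theorem 2.** (a) Put

$$m_0=1-\beta-c\ge0,\qquad \kappa=q^D=e^{-\lambda D},\qquad b_0^2=r^2+\beta^2+r\beta(\kappa+\kappa^{-1}).$$

Then $\|A-m_0I\|\le\beta$ and $\bar\rho(\lambda D)=m_0+b_0$.

Let $|z|>m_0+b_0$, and write $z-m_0=be^{\mathrm i\psi}$ with $b>b_0>r+\beta$. The normal matrix $G=e^{\mathrm i\psi}r(z-A)^{-1}$ has its spectrum in the disc $\Omega$ with diameter $[r/(b+\beta),\,r/(b-\beta)]$. Under $w\mapsto(1+w)/(1-w)$, the images of these endpoints have ratio

$$\frac{b^2-(r-\beta)^2}{b^2-(r+\beta)^2}<\frac{b_0^2-(r-\beta)^2}{b_0^2-(r+\beta)^2}=\Big(\frac{1+\kappa}{1-\kappa}\Big)^2.$$

Dilations in this coordinate are automorphisms of the unit disc. One of them, $\varphi$, therefore maps $\Omega$ onto a centered disc of radius less than $\kappa$. Define

$$M(\zeta)=\varphi^{-1}\big(\zeta^D\varphi(G)/\kappa\big).$$

This function is analytic near the closed disc, has norm below one there, and satisfies $M(q)=G$. Also $M(0)$ is scalar, and $\zeta^D$ divides $M(\zeta)-M(0)$. Lemma 2 gives $\|G\|_q<1$. Hence $\rho(q)\le m_0+b_0$.

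For a balanced two-cluster network, take the frame $U_{ij}=\zeta^{s_i-s_j}$, with $s_i=D$ on one cluster and $s_i=0$ on the other. The vectors that are constant on each cluster form an invariant plane of $A^U$. At $z=m_0+b_0$, the matrix $z-A^U$ acts on this plane as

$$\begin{pmatrix}b_0&-\beta\kappa\\-\beta/\kappa&b_0\end{pmatrix}.$$

The characteristic polynomial of its Gram matrix, evaluated at $r^2$, is

$$(b_0^2-\beta^2-r^2)^2-r^2\beta^2(\kappa+\kappa^{-1})^2=0.$$

So $r$ is a singular value of this restriction, and $\|(z-A^U)^{-1}\|\ge1/r$. Lemma 2 now gives equality.

(b) Let $z$ attain (3). By Lemma 2, there are a frame and a unit vector $x$ with $\|(z-A^U)x\|\le r$. Thus $|z|\le r+|\langle A^Ux,x\rangle|$.

By the maximum principle, both $U_{ij}(q)$ and its inverse $U_{ji}(q)$ have norm at most $e^{\lambda\tau_{ij}}$. A singular value decomposition then gives

$$|\langle U_{ij}(q)x_j,x_i\rangle+\langle U_{ji}(q)x_i,x_j\rangle|\le2\cosh(\lambda\tau_{ij})\|x_i\|\|x_j\|.$$

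Multiply by $|A_{ij}|$, sum over $i<j$, and add the diagonal terms. ∎

**Proof of Theorem 3.** Let $\Theta=1/(\eta(L-\mu))+1/(1-\omega)$. Expanding (5) gives

$$\bar\rho(\theta)=1-\eta\mu+\frac{\theta^2}{4\Theta}+O(\theta^4). \tag{10}$$

For each $\theta_0>0$, the ratio $\ln\bar\rho(\theta)/\theta$ is bounded away from zero on $[\theta_0,\infty)$. Both statements hold uniformly for $\mu$ near zero.

(a) If $\mu=0$, Theorem 2(a) gives $\ln\rho(e^{-\lambda})=O(\lambda^2)$, so $\Lambda>0$. For two balanced clusters, $\Lambda=\sup_\theta[\theta/D-\ln\bar\rho(\theta)]$. As $D\to\infty$, only $\theta\to0$ can make this expression positive. Equation (10) then gives $\Lambda\sim\Theta/D^2$.

(b) If $v_*<1$, then $\Lambda>0$ by (4). If $v_*>1$, then for every $\lambda>0$,

$$\lambda-\ln\rho(e^{-\lambda})\le-(1-1/v_*)\ln\rho(e^{-\lambda})\le-(1-1/v_*)\ln(1-\eta\mu).$$

So $\Lambda<0$. Apply Theorem 1(b).

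(c) The identity follows from Theorem 2(a) with $\theta=\lambda D$. As $\mu\uparrow0$, the minimizer of $\ln\bar\rho(\theta)/\theta$ tends to zero. By (10),

$$\frac1{\tau_c}\sim\min_{\theta>0}\Big(\frac{\eta|\mu|}\theta+\frac\theta{4\Theta}\Big)=\sqrt{\frac{\eta|\mu|}\Theta}.\qquad∎$$

**Proof of Proposition 1.** Since $\ln\rho(e^{-\lambda})=O(\lambda^2)$, we can choose $q$ and $R>\rho(q)$ with $q^{1/2}R<1$.

The proof of Theorem 1(a) uses only that the local maps are $r$-Lipschitz, and its bound scales linearly with the bound on their values at zero. To start from a state $\mathbf y$ whose $i$-th block is known to agent $i$, prepend one step with the constant map $\mathbf u=\mathbf y$.

Divide the steps into blocks of even length $H$. Give block $b=0,1,\dots$ the ticks $bH/2,\dots,(b+1)H/2-1$. Start it from the final estimate of the preceding block.

We have $\|\mathbf x_t\|\le t$. While the accumulated error is at most one, each starting state therefore has norm at most $T+1$. Each block then adds an error of at most

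$$C(T+1)\,q^{H/2-1}R^{H+1}.$$

Earlier errors do not grow, because the synchronous step is nonexpansive when $\mu=0$. Some $H=O(\log(T/\varepsilon))$ makes this quantity at most $\varepsilon/T$, so the total error is at most $\varepsilon$.

Every block $b\ge1$ finishes before tick $bH$, when its first iterate is due. Each tick consists of $J$ passes over at most $H+1$ steps. ∎
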